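# Converse theorems for coherent Value-at-Risk: extreme expectiles and domains of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extreme expectiles, like other coherent risk measures, are estimated through their asymptotic relation to quantiles. This relation holds under the extreme value condition. We prove converses, and show that they follow from coherence itself. Consider any family of law-invariant coherent risk measures whose ratio to Value-at-Risk has a finite positive limit, at high levels, on every integrable Pareto law. For an integrable loss whose positive part has some infinite moment, the ratio then has a finite limit if and only if the tail is regularly varying with tail index in (0,1). Each limit corresponds to at most two indices. For expectiles, we determine all integrable losses, unbounded from above, whose ratio has a finite limit. We next consider the normalized frequency with which the risk measure is exceeded, under a polynomial decay condition on its weights. If this frequency has a finite positive limit for one integrable law in a maximum domain of attraction of index below one, then the integrable laws with that limit are exactly those in that domain. This covers the Fréchet, Gumbel and Weibull cases. Neither theorem requires the risk measures to be linear in the quantile function, or to have the same form at different levels.

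*Key words*: Coherent risk measures; Domains of attraction; Expected shortfall; Expectiles; Mercerian theorems; Regular variation; Value-at-Risk.

## 1 Introduction

The Value-at-Risk (VaR) of a loss $Y$ at level $\tau$ is its quantile $q_\tau$. It is not coherent in the sense of Artzner *et al.* (1999), and the expectile $\xi_\tau$ has been proposed as a coherent substitute. At extreme levels the two are closely tied. If the survival function $\overline F$ is regularly varying with tail index $\gamma\in(0,1)$, then, as $\tau\uparrow1$,

$$\frac{\xi_\tau}{q_\tau}\to(\gamma^{-1}-1)^{-\gamma}\qquad\text{and}\qquad\frac{\overline F(\xi_\tau)}{1-\tau}\to\gamma^{-1}-1\tag{1}$$

[Bellini *et al.* (2014)]. Daouia *et al.* (2015) refined these relations and built their extrapolated estimators of a "coherent VaR" on them. Similar relations hold for expected shortfall [Li and Wang (2023)], Haezendonck–Goovaerts measures [Tang and Yang (2012)], extremiles [Daouia *et al.* (2019)] and averages of expectiles [Daouia *et al.* (2020)].

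All these results assume an extreme value condition. They leave open whether a coherent risk measure can track VaR on other tails, in either sense of (1). Koenker (1993) asked the exact version of this question, namely when expectiles and quantiles coincide; see also Zou (2014). Assa *et al.* (2024) studied the recovery of a distribution from the levels at which expected shortfall equals VaR.

The closest asymptotic results are the Mercerian theorems of regular variation. Karamata's theorem gives the converse for the ratio of expected shortfall to VaR. Drasin and Shea (1976) and Jordan (1974) showed, under growth and kernel conditions, that a function asymptotically proportional to its Mellin convolution with a fixed kernel is regularly varying [see Bingham *et al.* (1987, Chapter 5) and Bingham and Inoue (2000)]. This applies to weighted averages of quantiles whose weights are rescaled with the level. A general coherent risk measure, however, is a supremum of such averages, as the expectile is. The maximizing weights depend on the distribution, and the available weights may change from one level to the next. There is then no convolution equation to solve.

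The purpose of this paper is to prove converses at that level of generality. Theorem 1 shows that convergence of the ratio to VaR on Pareto laws implies its own converse among heavy-tailed losses. Theorem 2 shows that, for suitably localized weights, a single limiting exceedance frequency characterizes a whole maximum domain of attraction. No smoothness is assumed of the loss distribution.

The proofs rest on the fact that coherence makes the weights monotone. On a logarithmic scale of levels, the weights become transition densities with a uniform lower bound, and this yields a Liouville theorem. The latter plays the role that the theorem of Deny (1960) plays for a fixed kernel. Its proof adapts the standard barrier and Harnack arguments of potential theory. Our growth estimate for Theorem 1 is inspired by the Pólya peaks of Drasin and Shea (1972).

Section 2 describes the setting. Section 3 treats the ratio to VaR and Section 4 the exceedance frequency. Section 5 gives counterexamples, Section 6 concludes, and the proofs are in the Appendix.

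## 2 Setting and basic properties

All losses are integrable. We write $q_\tau=\inf\{y:F(y)\ge\tau\}$ and $U(x)=q_{1-1/x}$. The notation $U\in RV_\gamma$ means that $U(tx)/U(t)\to x^\gamma$ as $t\to\infty$, for all $x>0$.

By a *coherent family* we mean functionals $\rho_\tau$, defined for $\tau$ near 1, of the form

$$\rho_\tau(Y)=\sup_{\varphi\in\Phi_\tau}\int_0^1q_u\,\varphi(u)\,du,\tag{2}$$

where $\Phi_\tau$ is a nonempty set of nondecreasing probability densities on $(0,1)$. Every law-invariant, lower semicontinuous coherent risk measure from $L^1$ to $(-\infty,\infty]$, on an atomless space, has this form [Kusuoka (2001), Filipović and Svindland (2012)]. The definition imposes no relation between the sets $\Phi_\tau$.

Let $P_\gamma$ be a Pareto loss, with quantiles $(1-\tau)^{-\gamma}$, and put $c_\tau(\gamma)=(1-\tau)^\gamma\rho_\tau(P_\gamma)$. For $\gamma^*\in(0,1]$, we consider the following condition.

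$\mathcal A(\gamma^*)$: For each $\gamma\in(0,\gamma^*)$, $c_\tau(\gamma)\to c(\gamma)\in(0,\infty)$ as $\tau\uparrow1$. Moreover, $c(\gamma)\to\infty$ as $\gamma\uparrow\gamma^*$.

We call $c$ the *profile* of the family. The possible profiles are easily described.

**Proposition 1.** *A function $c:(0,\gamma^*)\to(0,\infty)$ is the pointwise limit of $c_\tau$ for some coherent family if and only if $(1-\gamma)c(\gamma)$ is log-convex and $c(0+)\le1$.*

Thus $\log c$ is strictly convex, and $c$ takes each value at most twice. Also, $(1-\gamma)c(\gamma)$ is bounded away from zero, so the last part of $\mathcal A(1)$ is automatic. The following families satisfy $\mathcal A(1)$, with $c(0+)=1$.

| Family | Profile $c(\gamma)$ |
|---|---|
| Expected shortfall $\mathrm{QES}(\tau)=(1-\tau)^{-1}\int_\tau^1q_u\,du$ | $(1-\gamma)^{-1}$ |
| Expectile $\xi_\tau$ | $(\gamma^{-1}-1)^{-\gamma}$ |
| Average expectile $(1-\tau)^{-1}\int_\tau^1\xi_u\,du$ | $(\gamma^{-1}-1)^{-\gamma}(1-\gamma)^{-1}$ |
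| Extremile | $\Gamma(1-\gamma)(\log2)^\gamma$ |

The Haezendonck–Goovaerts measure with Young function $x^r$, $r>1$, satisfies $\mathcal A(1/r)$, also with $c(0+)=1$.

## 3 Proportionality to Value-at-Risk

### 3.1 The general converse

**Theorem 1.** *Let $(\rho_\tau)$ be a coherent family satisfying $\mathcal A(\gamma^*)$. Let $Y$ be integrable and unbounded from above, and let $c_0\in[0,\infty)$.*

*(i) Assume that $\mathbb E(Y_+^r)=\infty$ for some $r>0$, or that $c_0\notin[c(0+),1]$. Then*

$$\frac{\rho_\tau(Y)}{q_\tau}\to c_0\quad\Longleftrightarrow\quad U\in RV_\gamma\ \text{ for some }\gamma\in(0,\gamma^*)\text{ with }c(\gamma)=c_0.$$

*(ii) Assume instead that $c(0+)=1$, and set $c(0)=1$. Then the same equivalence holds with $\gamma\in[0,\gamma^*)$.*

When two indices share the value $c_0$, the theorem also excludes tails that alternate between them, however slowly.

### 3.2 Extreme expectiles

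The expectile profile is smallest at the root $\gamma^\circ\approx0.218$ of $(1-\gamma)^{-1}=\log(\gamma^{-1}-1)$, where it equals $c^\circ\approx0.757$. Part (ii) gives at once the exact scope of the first relation in (1).

**Corollary 1.** *Let $Y$ be integrable and unbounded from above. Then $\xi_\tau/q_\tau$ has a finite limit if and only if $U\in RV_\gamma$ for some $\gamma\in[0,1)$. The limit is $(\gamma^{-1}-1)^{-\gamma}$, read as 1 when $\gamma=0$, and is at least $c^\circ$. In particular,*

$$\xi_\tau\sim q_\tau\quad\Longleftrightarrow\quad U\in RV_0\ \text{ or }\ U\in RV_{1/2}.$$

The last statement answers the asymptotic form of Koenker's question. There is also a sample version, in the spirit of Mason's (1982) converse for the Hill estimator. Let $\widetilde\xi_\tau$ and $\widehat q_\tau$ be the empirical expectile and quantile of $n$ independent copies of $Y$.

**Corollary 2.** *Let $Y$ be integrable and unbounded from above, and let $c_0\in[0,\infty)$. Assume that $\widetilde\xi_{\tau_n}/\widehat q_{\tau_n}\to c_0$ in probability whenever $\tau_n\to1$ and $n(1-\tau_n)\to\infty$. Then $U\in RV_\gamma$ for some $\gamma\in[0,1)$ with $(\gamma^{-1}-1)^{-\gamma}=c_0$.*

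## 4 Exceedance frequencies and domains of attraction

### 4.1 The general converse

A VaR is judged in practice by how often it is exceeded. The corresponding property of $\rho_\tau$ is

$$\frac{\overline F(\rho_\tau(Y))}{1-\tau}\to\lambda\quad\text{as }\tau\uparrow1.\tag{3}$$

It is invariant under changes of location and scale, and remains informative for light and short tails.

Put $g_\gamma(y)=(e^{\gamma y}-1)/\gamma$, with $g_0(y)=y$. Let $\mathcal D(\gamma)$ be the set of integrable laws in the maximum domain of attraction of index $\gamma$. By Theorem 1.1.6 in de Haan and Ferreira (2006), these are the integrable laws for which

$$\frac{U(e^{s+y})-U(e^s)}{a(s)}\to g_\gamma(y)\quad\text{as }s\to\infty,\text{ for all }y,\tag{4}$$

with some positive function $a$. We require the weights to be localized around the level $\tau$.

$\mathcal L(\gamma)$: There are $C$ and $\kappa_-\le0<\kappa_+$, with $\kappa_-<\gamma<\kappa_+$, such that for all $\tau$ near 1, all $V$ with density in $\Phi_\tau$ and all $x\ge1$,

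$$\mathbb P\Big(\frac{1-V}{1-\tau}<\frac1x\Big)\le Cx^{-\kappa_+},\qquad\mathbb P\Big(\frac{1-V}{1-\tau}>x\Big)\le Cx^{\kappa_-}.$$

For $\gamma>0$ one may take $\kappa_-=0$, which makes the second bound void. By Markov's inequality, $\mathcal A(\gamma^*)$ therefore implies $\mathcal L(\gamma)$ for $0<\gamma<\gamma^*$. Expected shortfall and extremiles satisfy $\mathcal L(\gamma)$ for every $\gamma<1$.

**Theorem 2.** *Let $\gamma<1$ and $\lambda\in(0,\infty)$, and let $(\rho_\tau)$ be a coherent family satisfying $\mathcal L(\gamma)$. Assume that (3) holds for one law in $\mathcal D(\gamma)$. Then an integrable law satisfies (3) if and only if it belongs to $\mathcal D(\gamma)$.*

With $\lambda=1$, this delimits what a coherent VaR can achieve. Once such a family has the nominal exceedance frequency on one law of $\mathcal D(\gamma)$, it has it on all of $\mathcal D(\gamma)$ and on no other integrable law.

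### 4.2 Expected shortfall and other tail risk measures

Let $\varrho$ be a single risk measure of the form (2), with uniformly bounded weights. Let $Y^\tau$ have quantile function $u\mapsto q_{\tau+(1-\tau)u}$. The tail risk measure generated by $\varrho$ is $\rho_\tau(Y)=\varrho(Y^\tau)$ [Liu and Wang (2021)]. The mean generates expected shortfall, and an expectile of order at least $1/2$ generates the tail expectile of Fissler *et al.* (2024).

Let $G_\gamma$ be the generalized Pareto loss with $U(e^s)=g_\gamma(s)$, and put $\lambda(\gamma)=\mathbb P(G_\gamma>\varrho(G_\gamma))$.

**Corollary 3.** *For every such $\varrho$, the function $\lambda$ is a decreasing bijection from $(-\infty,1)$ onto an interval $(0,\lambda_*)$. An integrable law satisfies (3) with limit $\lambda(\gamma)$ if and only if it belongs to $\mathcal D(\gamma)$.*

For expected shortfall, $\lambda(\gamma)=(1-\gamma)^{1/\gamma}$ and $\lambda_*=1$. Hence an integrable law satisfies the extreme value condition with an index below one exactly when $\overline F(\mathrm{QES}(\tau))/(1-\tau)$ has a limit in $(0,1)$. The Gumbel domain corresponds to the limit $1/e$.

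## 5 Some counterexamples

Fix $\gamma\in(0,1)$ and a small $\varepsilon>0$, and let $Y$ have $U(x)=x^\gamma\{1+\varepsilon\sin(2\pi\log_2x)\}$. This law lies in no domain of attraction.

*Subadditivity cannot be dropped.* The functional $q_{(1+\tau)/2}$ satisfies the other coherence axioms. On $Y$, as on $P_\gamma$, its ratio to $q_\tau$ is $2^\gamma$ and its normalized exceedance frequency is $1/2$.

*VaR cannot be replaced by a coherent benchmark.* The ratio $\mathrm{QES}((1+\tau)/2)/\mathrm{QES}(\tau)$ equals $2^\gamma$ on both $Y$ and $P_\gamma$.

*Convergence on a reference law is needed.* Choose $\tau'$ so that $\mathrm{QES}(\tau')=q_\tau$ for this particular $Y$, and let $\rho_\tau$ be expected shortfall at level $\tau'$. The ratio $(1-\tau')/(1-\tau)$ is at least 1 and bounded, so $\mathcal L(\beta)$ holds for all $\beta<1$. Yet both ratios studied above equal 1 on $Y$.

## 6 Conclusion

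Under the stated conditions, the relations used to extrapolate coherent risk measures are equivalent to the extreme value condition. In particular, the proportionality of expectiles and quantiles has no extension to unbounded losses whose quantile function is not regularly varying.

Our results are of first order. A converse to the second-order expansions of Daouia *et al.* (2015) would require a quantitative form of Lemma 3 below, which we have not pursued. We also do not know how far the second bound in $\mathcal L(\gamma)$ can be weakened when $\gamma\le0$.

## Appendix

The letter $C$ denotes constants that may change from line to line. Put $s=-\log(1-\tau)$ and $f_0(t)=U(e^t)$ for $t>0$. If $V$ has density $\varphi\in\Phi_\tau$, then $Z=-\log(1-V)-s$ has density

$$k(y)=\varphi(1-e^{-s-y})\,e^{-s-y}\,\mathbb 1\{y>-s\}.$$

Let $\mathcal K_s$ be the set of these densities. Write $k[w](t)=\int w(t+y)k(y)dy$ and $\widehat k(\beta)=\int e^{\beta y}k(y)dy$. Then

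$$\rho_\tau(Y)=\sup_{k\in\mathcal K_s}k[f_0](s),\qquad c_\tau(\beta)=\sup_{k\in\mathcal K_s}\widehat k(\beta).$$

For $\alpha>0$, call $p\ge0$ *$\alpha$-admissible* if $e^{\alpha y}p(y)$ is nondecreasing on $\mathbb R$. In that case

$$p(y)\le\alpha\int_y^\infty p\qquad\text{and}\qquad p(y)\le e^\alpha\int_y^{y+1}p.\tag{A.1}$$

Every $k\in\mathcal K_s$ is 1-admissible, so $k\le1$. By Helly's theorem, any sequence of 1-admissible functions of mass at most 1 has a subsequence converging almost everywhere (a.e.) to a function of the same kind.

**Proof of Proposition 1.** A 1-admissible density is a mixture $\int e^{z-y}\mathbb 1\{y>z\}\mu(dz)$ of shifted exponential densities. Hence $(1-\gamma)\widehat k(\gamma)=\int e^{\gamma z}\mu(dz)$ is log-convex. Suprema and limits preserve this property. Jensen's inequality gives $c(\gamma)\le c(\beta)^{\gamma/\beta}$ for $\gamma<\beta$, so $c(0+)\le1$.

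Conversely, supporting lines give $(1-\gamma)c(\gamma)=\sup_jw_je^{\gamma z_j}$ with $w_j>0$. Letting $\gamma\downarrow0$ shows that $w_j\le1$. Define $\rho_\tau(Y)$ as the supremum of

$$w_j\,\mathrm{QES}(1-(1-\tau)e^{-z_j})+(1-w_j)\mathbb E(Y)$$

over those $j$ with $(1-\tau)e^{-z_j}<1$. This family has profile $c$. ∎

The next three lemmas establish the Liouville theorem. In them, $S\subset\mathbb R$ has a Lebesgue-null complement, and functions are finite and measurable. We repeatedly use the following *minimum principle*. Let $W$ be bounded below on $S$, and let $\eta>0$. Suppose that, for each $t\in S$ with $W(t)<0$, some density $p$ of mass at most 1 satisfies $p[W](t)\le W(t)-\eta$. Then $W\ge0$ on $S$. Indeed, a point with $W(t)<\min(0,\inf_SW+\eta)$ would give a contradiction.

Fix $\alpha,\theta>0$ and $K\ge1$. Let $\mathcal P_+$ be the class of $\alpha$-admissible densities of variables $Z$ with $\mathbb EZ\ge0$ and $\mathbb Ee^{2\theta Z}\le K$. Define $\mathcal P_-$ likewise, with $\mathbb EZ\le0$ and $\mathbb Ee^{-2\theta Z}\le K$.

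**Lemma 1.** *There is $C_1=C_1(\alpha,\theta,K)$ with the following property. Let $J=(a,b)\ne\mathbb R$ and $B\ge0$. Let $w$ be bounded below on $S\cap J$, with $w(t)\ge-Be^{\theta\,\mathrm{dist}(t,J)}$ on $S\setminus J$. Assume that $p_t[w](t)\le w(t)$ for each $t\in S\cap J$, where $p_t\in\mathcal P_+$ if $b<\infty$ and $p_t\in\mathcal P_-$ if $a>-\infty$. Then $w\ge-C_1B$ on $S\cap J$.*

**Proof of Lemma 1.** Let $Z$ have density in $\mathcal P_+$. This density is at most $\alpha$, so $\mathbb P(|Z|\ge1/(4\alpha))\ge1/2$. Therefore

$$\mathbb Ee^{\theta Z}\ge1+\mathbb E(e^{\theta Z}-1-\theta Z)\ge1+2\eta$$

for some $\eta=\eta(\alpha,\theta)>0$. Choose $\ell>0$ with $Ke^{-\theta\ell}\le\eta$. Then $\mathbb Ee^{\theta\min(Z,\ell)}\ge1+\eta$. Set $M=(K+1)e^{\theta\ell}/\eta$ and

$$\chi(t)=e^{\theta t}+M\big(1-e^{\theta\min(t-\ell,0)}\big).$$

For $t\le0$ we have $\min(t+Z-\ell,0)\ge t-\ell+\min(Z,\ell)$. It follows that

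$$\mathbb E\chi(t+Z)\le\chi(t)-e^{\theta t}\quad\text{and}\quad\chi(t)\le1+M\qquad(t\le0).$$

Admissibility was used only to bound the density, so the same holds for $-Z$ when $Z$ has density in $\mathcal P_-$.

If $J$ is bounded, apply the minimum principle to $w(t)+(B+\varepsilon)\{\chi(t-b)+\chi(a-t)\}$. If $J=(-\infty,b)$, apply it to

$$w(t)+(B+\varepsilon/\theta)\chi(t-b)-\varepsilon(t-b).$$

Each function is nonnegative on $S$ outside a bounded subset of $J$. The remaining case is symmetric. Letting $\varepsilon\downarrow0$ gives the result with $C_1=2(1+M)$. ∎

**Lemma 2.** *There are $L,c_1>0$, depending only on $(\alpha,\theta,K)$, with the following property. Let $v\ge0$ on $S$, and assume that $p_t[v](t)\le v(t)$ for each $t\in S$. Then*

$$v(t)\ge c_1\int_{x+L}^{x+L+1}v$$

*for all $t\in S$ and $x\ge t$ if every $p_t$ is in $\mathcal P_+$, and for all $t\in S$ and $x\le t$ if every $p_t$ is in $\mathcal P_-$.*

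**Proof of Lemma 2.** In both classes $\mathbb E|Z|\le K/\theta$. With $L=2K/\theta$, the interval $[-L,L]$ thus has mass at least $1/2$. Admissibility then gives $p_t(y)\ge C^{-1}e^{-\alpha y}$ for $y\ge L$.

Choose $R>0$ with $C_1e^{-\theta R}\le1/2$. For $t\in S\cap[x-R,x]$, this lower bound yields

$$v(t)\ge v_0:=2c_1\int_{x+L}^{x+L+1}v$$

with a suitable $c_1$. Apply Lemma 1 to $v-v_0$ with $B=v_0e^{-\theta R}$, taking $J=(-\infty,x-R)$ in the first case and $J=(x,\infty)$ in the second. We obtain $v\ge v_0/2$ on $S\cap J$. ∎

**Lemma 3.** *A function $h\ge0$ is a.e. constant under either of the following assumptions.*

*(i) For each $t\in S$, there is $p_t\in\mathcal P_+\cap\mathcal P_-$ with $p_t[h](t)\le h(t)$.*

*(ii) We have $h(t)\le C_\delta e^{\delta|t|}$ for every $\delta>0$, and $2\theta<\alpha$. For each $t\in S$ there are $\alpha$-admissible functions $p_t,p_t'$ with*

$$\int p_t=1\ge\int p_t',\qquad p_t[h](t)\le h(t)\le p_t'[h](t).$$

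*Both satisfy $\int e^{2\theta|y|}p\le K$ and $\widehat p(\sigma\theta)\le r$, for a fixed sign $\sigma$ and a fixed $r<1$.*

**Proof of Lemma 3.** For (i), apply both parts of Lemma 2 to $v=h-\inf_Sh$. Since $\inf_Sv=0$, the integral of $v$ over every unit interval vanishes.

For (ii), add to $p_t'$ its missing mass in the form of the density $\alpha e^{-\alpha(y-b)}\mathbb 1\{y>b\}$, with $-\sigma b$ large and fixed. Since $h\ge0$, the assumptions persist, with larger $K$ and $r<1$. We may thus assume that both functions are probability densities. We treat $\sigma=-1$, for which Jensen's inequality places both in $\mathcal P_+$. The other case follows by exchanging left and right and using $\mathcal P_-$.

We first show that $h$ is bounded on $S$. By Lemma 2, the integrals $\int_j^{j+1}h$ are bounded for $j\ge0$. They are $O(e^{\theta|j|})$ for $j<0$. By (A.1), $p_t'(y)\le Ce^{-2\theta|y|}$. Hence $h(t)\le p_t'[h](t)\le M$ on $S\cap[0,\infty)$, for some $M$. The function $W(t)=M+\varepsilon e^{-\theta t}-h(t)$ is bounded below on $S$ and satisfies $p_t'[W](t)\le W(t)-\varepsilon(1-r)$ for $t\in S$, $t<0$. The minimum principle and $\varepsilon\downarrow0$ give $h\le M$ on $S$.

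Now let $d=\sup_Sh-\inf_Sh$. Lemma 2 applies to $h-\inf_Sh$, with $p_t$, and to $\sup_Sh-h$, with $p_t'$. Their sum is $d$. One of them therefore has integral at least $d/2$ over a sequence of unit intervals tending to $+\infty$. That function is at least $c_1d/2$ on all of $S$. Its infimum is zero, so $d=0$. ∎

The last preliminary result supplies the growth bounds for Theorem 1.

**Lemma 4.** *Let $f:(0,\infty)\to[1,\infty)$ be nondecreasing, with $\omega=\limsup_{t\to\infty}t^{-1}\log f(t)<\infty$. Let $\beta>0$ and $u(t)=\log f(t)-\beta t$. Assume that, for some $L,\eta>0$, either (V) holds for all large $s$ or (P) does, where*

$$\text{(V)}\ \inf_{|y|\le L}u(s+y)\le u(s)-\eta,\qquad\text{(P)}\ \sup_{|y|\le L}u(s+y)\ge u(s)+\eta.$$

*Then $\beta\ne\omega$. Moreover, $f(s+y)\le Cf(s)e^{\beta y}$ for all $s>0$ and $y\ge0$ if $\beta>\omega$, and for all $-s<y\le0$ if $\beta<\omega$.*

**Proof of Lemma 4.** Note that $u(t+y)\ge u(t)-\beta y$ for $y\ge0$. Let $s_0\le a\le t\le b$, with $s_0$ large.

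Under (V), the infimum of $u$ over $[a,b+L]$ equals its infimum over $[a,a+L]\cup[b,b+L]$. Hence

$$u(t)\ge\min\{u(a),u(b)\}-\beta L.$$

If $u\to-\infty$, taking $a=s_0$ gives $u(b)\le u(t)+\beta L$ for large $b$. Otherwise the display shows that $u$ is bounded below. Then (V) gives $\inf_{[s+L,\infty)}u\ge\inf_{[s,\infty)}u+\eta$, so $\liminf u(t)/t\ge\eta/L$. Letting $b\to\infty$ now gives $u(a)\le u(t)+\beta L$.

Under (P), the same argument on $[a-L,b]$ gives $u(t)\le\max\{u(a),u(b)\}+\beta L$. If $u\to+\infty$, then $u(t)\le u(b)+\beta L$ for large $b$. Otherwise $\limsup u(t)/t\le-\eta/L$, and $u(t)\le u(a)+\beta L$.

These alternatives prove the bounds when $\beta\ne\omega$, since $u$ is bounded on bounded sets. Finally, (V) or (P) persists, with $\eta/2$, when $\beta$ is replaced by any $\beta'>0$ with $|\beta'-\beta|<\eta/(2L)$. Suppose that $\beta=\omega$. Take $\beta'<\beta$ under (V), and $\beta'>\beta$ under (P). The linear rates just obtained force $|\omega-\beta'|\ge\eta/(2L)$, a contradiction. ∎

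**Proof of Theorem 1.** Let $f=\max(f_0,1)$ on $(0,\infty)$, and $f=0$ elsewhere. Since $\varphi(u)\le1/(1-u)$ and $Y$ is integrable, replacing $f_0$ by $f$ changes $\rho_\tau$ by $O(1)$. Thus

$$R(s):=\sup_{k\in\mathcal K_s}\frac{k[f](s)}{f(s)}=\frac{\rho_\tau(Y)}{q_\tau}+o(1).$$

By (A.1) and Markov's inequality, for each $\beta\in(0,\gamma^*)$ and all large $s$,

$$k(y)\le\min(1,C_\beta e^{-\beta y}),\qquad k\in\mathcal K_s.\tag{A.2}$$

*Step 1: the direct implications.* If $U\in RV_\gamma$ with $0<\gamma<\gamma^*$, Potter's bounds [Bingham *et al.* (1987, Theorem 1.5.6)], (A.2) and dominated convergence give $R(s)-c_\tau(\gamma)\to0$.

Next, suppose that $s_n\to\infty$, that $f(s_n+y)/f(s_n)\to1$ for every $y$, and that this ratio is at most $Ce^{\beta_1y}$ for $y\ge0$, with $0<\beta_1<\gamma^*$. We claim that

$$c(0+)\le\liminf R(s_n)\le\limsup R(s_n)\le1.\tag{A.3}$$

The upper bound follows from (A.2) and dominated convergence on $y>0$. For the lower bound, fix $0<\beta<\beta_1$. Dominated convergence on $y<0$ gives, uniformly in $k$,

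$$\frac{k[f](s_n)}{f(s_n)}\ge\int\min(1,e^{\beta y})k(y)dy-o(1)\ge\widehat k(\beta)-\frac\beta{\beta_1}\widehat k(\beta_1)-o(1).$$

Take the supremum over $k$, let $n\to\infty$, and then let $\beta\downarrow0$. This proves (A.3), and with it the direct implication for $\gamma=0$ in (ii).

*Step 2: growth of $f$.* Assume from now on that $R(s)\to c_0$. Integrability gives $\omega\in[0,1]$, with $\omega$ as in Lemma 4.

Suppose that $c(\beta)>c'>c_0$. By (A.2), there is $L$ such that, for all large $s$, some $k\in\mathcal K_s$ has

$$M_k(\beta):=\int_{-L}^Le^{\beta y}k(y)dy\ge c'.$$

Then $R(s)\ge c'\exp\{\inf_{|y|\le L}u(s+y)-u(s)\}$, which implies (V).

Choose $0<\beta_0<\beta_1<\gamma^*$ and $c'$ with $c(\beta_1)>c'>\max\{c_0,c(\beta_0)\}$. The kernels just found for $\beta_1$ satisfy $M_k(\beta_1)\ge c'>M_k(\beta_0)$ for large $s$. By convexity, $M_k(\beta)\ge c'$ for every $\beta\ge\beta_1$, so (V) holds for all these $\beta$. Lemma 4 gives $\omega<\beta_1$ and $f(s+y)\le Cf(s)e^{\beta_1y}$ for $y\ge0$. By (A.2), the region $y>L$ therefore contributes at most $\varepsilon_L$ to $R(s)$, where $\varepsilon_L\to0$ as $L\to\infty$.

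Now suppose that $c(\beta)<c_0$. If (P) fails at $s$, monotonicity of $f$ gives

$$R(s)\le e^\eta\{c_\tau(\beta)+e^{-\beta L}\}+\varepsilon_L.$$

For small $\eta$ and large $L$, this is impossible at large $s$. So (P) holds.

Lemma 4 thus applies to every $\beta\in(0,\gamma^*)$ with $c(\beta)\ne c_0$, which excludes at most two values. Consequently $c(\omega)=c_0$ if $\omega>0$, and in all cases

$$f(s+y)\le C_\delta f(s)e^{\omega y+\delta|y|}\qquad(s>0,\ y\in\mathbb R,\ \delta>0).\tag{A.4}$$

*Step 3: limiting inequalities.* By Helly's theorem, every sequence tending to infinity has a subsequence $s_n$ along which $H_n=f(s_n+\cdot)/f(s_n)$ converges to a nondecreasing function $H$ on its set $S$ of continuity points. We have $H\le1$ on $(-\infty,0)$ and $H\ge1$ on $(0,\infty)$. To prove $U\in RV_\omega$, it is enough to show that $h(t)=e^{-\omega t}H(t)$ is a.e. constant for every such limit.

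Fix $t\in S$. Then $\sup_{k\in\mathcal K_{s_n+t}}k[H_n](t)\to c_0H(t)$. By Fatou's lemma, every a.e. subsequential limit $k$ of densities in $\mathcal K_{s_n+t}$ satisfies

$$k[H](t)\le c_0H(t),\qquad\widehat k\le c\ \text{ on }(0,\gamma^*).\tag{A.5}$$

Further a.e. limits and convex combinations preserve admissibility, (A.2) and (A.5). By (A.2), for each $\beta\in(0,\gamma^*)$ there is a limit $k^\beta$ with $\widehat{k^\beta}(\beta)=c(\beta)$. Let $k'$ be a limit of densities that asymptotically maximize $k[H_n](t)$.

*Step 4: the case $\omega>0$.* By (A.2), (A.4) and dominated convergence, $k'[H](t)=c_0H(t)$.

If $\omega$ does not minimize $c$, there are a sign $\sigma$ and an arbitrarily small $\theta>0$ with $c(\omega+\sigma\theta)<c_0$. Lemma 3(ii) applies with $\alpha=1-\omega$ and

$$p_t(y)=e^{\omega y}k^\omega(y)/c_0,\qquad p_t'(y)=e^{\omega y}k'(y)/c_0.$$

Suppose that $\omega$ minimizes $c$. For $\beta>\omega$ we have $\widehat{k^\beta}(\beta)\ge c_0\ge\widehat{k^\beta}(\omega)$, so $\widehat{k^\beta}$ has nonnegative derivative at $\beta$. A subsequential limit as $\beta\downarrow\omega$ has, by (A.2), a transform with value $c_0$ and nonnegative derivative at $\omega$. Letting $\beta\uparrow\omega$ gives one with value $c_0$ and nonpositive derivative. Some convex combination $k$ of the two has zero derivative. Then $e^{\omega y}k(y)/c_0$ is a centered probability density, and Lemma 3(i) applies. In both cases $h$ is a.e. constant.

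*Step 5: the case $\omega=0$.* Here $Y_+$ has moments of all orders. Also, there are $t_n\to\infty$ with $f(t_n+n)/f(t_n-n)\to1$, since otherwise $\log f$ would grow linearly. By (A.3), $c_0\in[c(0+),1]$. This case is therefore excluded in (i), which is now proved.

In (ii) we obtain $c_0=1$. It remains to show that $H_0=H-H(-\infty)$ vanishes.

Suppose first that $c(\beta)<1$ for some $\beta$. Splitting the integrals at $y=-L$, and letting $n$ and then $L$ tend to infinity, gives

$$H(t)\le k'[H](t)+\Big(1-\int k'\Big)H(-\infty).$$

Thus $H_0(t)\le k'[H_0](t)$. The function $W(t)=\varepsilon+\varepsilon e^{\beta t}-H_0(t)$ is negative only on a bounded set, and $k'[W](t)\le W(t)-\varepsilon(1-c(\beta))e^{\beta t}$. The minimum principle and $\varepsilon\downarrow0$ give $H_0=0$.

Suppose finally that $c\ge1$ throughout. Jensen's inequality gives $\widehat{k^\beta}(\beta')\ge1$ for $\beta'\ge\beta$. A subsequential limit $k$ as $\beta\downarrow0$ then has $\widehat k\ge1$ on $(0,\gamma^*)$, that is,

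$$\int g_{\beta'}\,k\ge\Big(1-\int k\Big)\Big/\beta'.$$

Letting $\beta'\downarrow0$ shows that $k$ has mass 1 and nonnegative mean. Hence $k\in\mathcal P_+$, with $\alpha=1$, $2\theta=\beta_1$ and $K=c(\beta_1)$, and $k[H_0](t)\le H_0(t)$. Lemma 2, with $t\to-\infty$, gives $H_0=0$. ∎

**Proof of Corollary 2.** Let $t_j\uparrow1$ be continuity points of $q$ with $q_{t_j}>0$. At each fixed level $t_j$, the empirical quantile and expectile are consistent. Choose increasing $n_j\ge j/(1-t_j)$ such that, at sample size $n_j$, their ratio is within $1/j$ of $\xi_{t_j}/q_{t_j}$ with probability at least $1-1/j$. The assumption, applied to $\tau_n=t_j$ for $n_j\le n<n_{j+1}$, gives $\xi_{t_j}/q_{t_j}\to c_0$. Since $\xi_\tau/q_\tau$ is left-continuous, it converges along all $\tau\uparrow1$. Apply Corollary 1. ∎

**Proof of Theorem 2.** We now index the family by $s=-\log\{\lambda(1-\tau)\}$ and write $\rho_s$ for $\rho_\tau(Y)$. This shifts each $Z$ by a constant, and we keep the notation $\mathcal K_s$. By $\mathcal L(\gamma)$ and (A.1), for all real $y$,

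$$\mathbb P(Z>y)\le Ce^{-\kappa_+y},\quad\mathbb P(Z\le y)\le Ce^{-\kappa_-y},\quad k(y)\le C\min(e^{-\kappa_+y},e^{-\kappa_-y}).\tag{A.6}$$

Let $f(t)=f_0(t\vee1)$ on $\mathbb R$, and $D(t)=f(t+1)-f(t)$. Since $\int_0^1|f_0|<\infty$, (A.6) gives

$$0\le\sup_{k\in\mathcal K_s}k[f](s)-\rho_s\le Ce^{\kappa_-s}\tag{A.7}$$

whenever $\rho_s$ is finite. As $\overline F(x)\le e^{-t}$ is equivalent to $f_0(t)\le x$, property (3) is equivalent to

$$f(s-\varepsilon)\le\rho_s<f(s+\varepsilon)\quad\text{for every }\varepsilon>0\text{ and all large }s.\tag{A.8}$$

Below, $\delta>0$ is any number with $\kappa_-<\gamma-2\delta$ and $\gamma+2\delta<\min(\kappa_+,1)$, and with $2\delta<|\gamma|$ if $\gamma\ne0$. For a scale $a(s)>0$, put $f_s(y)=\{f(s+y)-f(s)\}/a(s)$. We shall use bounds of the form

$$f_s(y+1)-f_s(y)\le C_\delta e^{\gamma y+\delta|y|}\ \ (y\in\mathbb R),\qquad a(s)\ge C_\delta^{-1}e^{(\gamma-\delta)s},\tag{A.9}$$

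for large $s$. Under (A.9), the error in (A.7) is $o(a(s))$. Summation over unit intervals and (A.6) also show that, for fixed $t$, clipping $Z$ to $[-L,L]$ changes $\mathbb Ef_s(t+Z)$ and $\mathbb Eg_\gamma(Z)$ by amounts tending to zero as $L\to\infty$, uniformly in $s$ and $k$.

*Step 1: the direct implication.* Let $F\in\mathcal D(\gamma)$, with $a$ as in (4). Then $f_s\to g_\gamma$ locally uniformly, $D(s)\sim g_\gamma(1)a(s)$, and $D\circ\log$ is regularly varying with index $\gamma$. Potter's bounds give (A.9), because $D$ is locally bounded and vanishes on $(-\infty,0]$. Hence

$$\frac{\rho_s-f(s)}{a(s)}=B_s+o(1),\qquad B_s:=\sup_{k\in\mathcal K_s}\int g_\gamma k.$$

So (A.8) holds if and only if $B_s\to0$. This condition does not involve $F$. By assumption it is satisfied, and (3) holds throughout $\mathcal D(\gamma)$.

*Step 2: two barriers.* From now on, let $Y$ be any integrable loss satisfying (A.8). For $\beta<\beta'$, the difference $g_{\beta'}-g_\beta$ vanishes at 0 and strictly increases as $y$ moves away from 0 on either side. Since $k\le1$, we have $\mathbb P(|Z|\ge1/4)\ge1/2$. Thus, for some $\eta=\eta(\gamma,\delta)>0$,

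$$\mathbb Eg_{\gamma-\delta}(Z)+2\eta\le\mathbb Eg_\gamma(Z)\le\mathbb Eg_{\gamma+\delta}(Z)-2\eta.\tag{A.10}$$

By (A.6), the outer expectations change uniformly little when $Z$ is shifted by a small $\varepsilon$ and truncated at a large $\pm L$.

Use $B_s\to0$, (A.7) and (A.8) at the indices $x-\varepsilon$ and $x+\varepsilon$. We obtain $L$ and $s_0$ such that the following hold for each $x\ge s_0$. First, some $Z_1=Z-\varepsilon$, with $Z$ from $\mathcal K_{x-\varepsilon}$, satisfies

$$\mathbb Ef(x+Z_1)\le f(x)+Ce^{\kappa_-x},\qquad\mathbb Eg_{\gamma+\delta}(Z_1\wedge L)\ge\eta.\tag{A.11}$$

Second, the variables $Z_2=Z+\varepsilon$, with $Z$ from $\mathcal K_{x+\varepsilon}$, satisfy

$$\sup\mathbb Ef(x+Z_2)\ge f(x),\qquad\sup\mathbb Eg_{\gamma-\delta}(Z_2\vee(-L))\le-\eta.\tag{A.12}$$

*Step 3: growth of the increments.* With $df([x,y))=f(y)-f(x)$, define

$$a(s)=e^{\kappa_-s}+\int_{(-\infty,s)}e^{\kappa_-(s-u)}df(u),\qquad b(s)=\int_{[s,\infty)}e^{\kappa_+(s-u)}df(u).$$

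We prove (A.9) for this scale $a$.

Fix $t\ge s\ge s_0$. Put $M=t+1+L$, $\psi(u)=Ag_{\gamma+\delta}(u-s)$ with $A>0$, and $m=\inf_{[s,M]}(f-\psi)$. Monotonicity gives

$$f(u)\ge m+\psi(u\wedge M)-(f(s)-f(u))_+\qquad(u\in\mathbb R).$$

For $x\in[s,M-L]$, evaluate this at $u=x+Z_1$ and take expectations. By (A.6) and (A.11),

$$f(x)-\psi(x)\ge m+A\eta e^{(\gamma+\delta)(x-s)}-Ca(s)e^{\kappa_-(x-s)}.$$

With $A=2Ca(s)/\eta$, the right side exceeds $m$ by a margin uniform on $[s,M-L]$. So $m$ is the infimum over $[M-L,M]$, and

$$f(t)-\psi(t)\ge m\ge f(t+1)-\psi(M).$$

This proves

$$D(t)\le Ca(s)e^{(\gamma+\delta)(t-s)}\qquad(t\ge s\ge s_0).\tag{A.13}$$

In particular $b(s)\le Ca(s)$. Also $b(s)>0$, since (A.8) prevents $f$ from being eventually constant.

Next fix $s_0\le t\le s-1$. Put $M=t-L$, $\psi(u)=Ag_{\gamma-\delta}(u-s)$ and $m=\sup_{[M,s]}(f-\psi)$. Now

$$f(u)\le m+\psi(u\vee M)+(f(u)-f(s))_+\qquad(u\in\mathbb R).$$

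For $x\in[t,s]$, (A.6) and (A.12) give

$$f(x)-\psi(x)\le m-A\eta e^{(\gamma-\delta)(x-s)}+Cb(s)e^{\kappa_+(x-s)}.$$

With $A=2Cb(s)/\eta$, it follows that $m$ is the supremum over $[M,t]$. Thus $f(t+1)-\psi(t+1)\le m\le f(t)-\psi(M)$, and

$$D(t)\le Ca(s)e^{(\gamma-\delta)(t-s)}\qquad(s_0\le t\le s-1).\tag{A.14}$$

Taking one fixed $t$ with $D(t)>0$ gives the second bound in (A.9). That bound extends (A.14) to $t<s_0$. For $s-1<t<s$, use $D(t)\le D(s-1)+D(s)$. With (A.13), this proves (A.9) for every small $\delta$.

*Step 4: limiting inequalities.* By (A.9), every sequence tending to infinity has a subsequence $s_n$ along which $f_{s_n}$ converges to a nondecreasing function $H$ on its set $S$ of continuity points. We have

$$\int_{(-\infty,0)}e^{-\kappa_-y}df_s(y)=1-e^{\kappa_-s}/a(s)\to1.$$

By (A.9), the contribution of $y<-L$ is uniformly small for large $L$. Hence $H$ is not constant.

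Fix $t\in S$. By (A.7) and (A.8), $\sup_{k\in\mathcal K_{s_n+t}}k[f_{s_n}](t)\to H(t)$. Take subsequential limits $k$ of asymptotic maximizers for $B_{s_n+t}$, and $k'$ of asymptotic maximizers for this supremum. Let $Z,Z'$ have these densities, with any missing mass placed at $-\infty$. By (A.6), mass can be missing only when $\gamma>0$, in which case $H(-\infty)$ and $g_\gamma(-\infty)$ are finite. Clipping and bounded convergence give

$$\mathbb EH(t+Z)\le H(t)=\mathbb EH(t+Z'),\qquad\mathbb Eg_\gamma(Z')\le0=\mathbb Eg_\gamma(Z).\tag{A.15}$$

Both variables satisfy (A.6) and (A.10).

We show below that $H$ is an affine function of $g_\gamma$. As $H$ is not constant and the sequence was arbitrary, it will follow that $\{f(s+y)-f(s)\}/D(s)\to g_\gamma(y)/g_\gamma(1)$. This is (4).

*Step 5: the case $\gamma\ne0$.* We apply Lemma 3(ii) with $\alpha=1-\gamma$ and $\theta=\delta$. Its growth and moment conditions follow from (A.9) and (A.6).

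If $\gamma>0$, take $h(t)=e^{-\gamma t}\{H(t)-H(-\infty)\}$, $p_t=e^{\gamma y}k$ and $p_t'=e^{\gamma y}k'$. The inequalities for $h$ and the masses are (A.15). By (A.10), both transforms at $-\delta$ are at most $1-2\eta(\gamma-\delta)$.

If $\gamma<0$, take $h(t)=e^{-\gamma t}\{H(\infty)-H(t)\}$. Now (A.15) gives $\widehat k(\gamma)=1\le\widehat{k'}(\gamma)\le C$, and we take $p_t=e^{\gamma y}k'/\widehat{k'}(\gamma)$ and $p_t'=e^{\gamma y}k$. By (A.10), each of $\widehat k,\widehat{k'}$ decreases by at least $2\eta|\gamma+\delta|$ between $\gamma$ and $\gamma+\delta$. So the transforms of $p_t$ and $p_t'$ at $\delta$ are at most a fixed $r<1$.

In both cases $h$ is a.e. constant. By monotonicity, $H$ is affine in $g_\gamma$.

*Step 6: the case $\gamma=0$.* Here $Z$ is centered and $-C\le\mathbb EZ'\le0$. Replace $Z'$ by $Z'-\mathbb EZ'$. Since $H$ is nondecreasing, $\mathbb EH(t+Z')\ge H(t)$. Both densities now belong to $\mathcal P_+\cap\mathcal P_-$, with $\alpha=1$ and suitable fixed $\theta,K$.

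For $u<v$, let $\ell$ be the affine function agreeing with $H$ at $u$ and $v$, and let $A\ge0$ be its slope. Put

$$\Lambda(u)=\sup_{x<u}\{H(u)-H(x)\}e^{-\theta(u-x)},\qquad\Pi(v)=\sup_{x>v}\{H(x)-H(v)\}e^{-\theta(x-v)}.$$

These are finite by (A.9). Apply Lemma 1 on $(u,v)$ to $H(\cdot\wedge v)-\ell$, using $Z$, and to $\ell-H(\cdot\vee u)$, using $Z'$. For a constant $C_2$ independent of $u,v$, we obtain

$$-C_2\{A+\Lambda(u)\}\le H(t)-\ell(t)\le C_2\{A+\Pi(v)\},\qquad t\in S\cap(u,v).\tag{A.16}$$

With $u=0$ and a fixed $t>C_2+1$ in $S$, the left inequality bounds $A$ as $v\to\infty$. With $v=0$ and a fixed $t<-C_2-1$ in $S$, the right inequality bounds $A$ as $u\to-\infty$. Hence $|H(x)|\le C_3(1+|x|)$ for some $C_3>0$.

Choose $u_n$ minimizing $H(x)-2C_3x$ over $x\le-n$, and $v_n$ maximizing it over $x\ge n$, each to within 1. Then $\Lambda(u_n)$, $\Pi(v_n)$ and the corresponding slopes are bounded. By (A.16), the affine functions $\ell_n$ stay within a fixed distance of $H$ on $S\cap(u_n,v_n)$. A subsequential limit $\ell_\infty$ is affine, and $H-\ell_\infty$ is bounded. Since $Z$ is centered, Lemma 3(i) applies to $H-\ell_\infty$ plus a constant. Therefore $H$ is affine. ∎

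**Proof of Corollary 3.** The weights of $\rho_\tau$ are supported in $(\tau,1)$ and bounded by $C/(1-\tau)$, with $C>1$. So $\mathcal L(\gamma)$ holds for all $\gamma<1$. In law, $G_\gamma^\tau$ is an increasing affine image of $G_\gamma$. For $Y=G_\gamma$, the ratio in (3) thus equals $\lambda(\gamma)$ at every level. It is positive because $\varrho\le\mathrm{QES}(1-1/C)$. Theorem 2 gives the equivalence, and shows that $\lambda$ is injective.

Bounded weights make $\varrho$ Lipschitz on $L^1$, so $\lambda$ is continuous. As $\varrho$ dominates the mean, $\lambda(\gamma)\le(1-\gamma)^{1/\gamma}\to0$ when $\gamma\uparrow1$. Hence $\lambda$ is decreasing, with range $(0,\lambda_*)$. ∎
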